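# Quagga: A Square-Root Law for Top-k Temporal Personalized PageRank on Undirected Interaction Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal personalized PageRank (T-PPR) ranks past interactions by their influence on a node. The Zebra framework approximates the top $k$ in a single scan by keeping a separate dictionary at every node. We ask whether separate dictionaries are the best way to remember the past, and show that on undirected graphs they are not. Fix the T-PPR parameters $\alpha,\beta\in(0,1)$, and let $s\in(0,1)$ solve $\beta^s+((1-\alpha)(1-\beta))^s=1$. We present Quagga, a deterministic single-scan algorithm that answers top-$k$ queries with relative error $\varepsilon$ on any undirected stream over $n$ nodes. It uses $O(nk\varepsilon^{-s/2})$ words, $O(k\varepsilon^{-s/2})$ amortized update time, and query time polynomial in $k/\varepsilon$. We prove that this space is optimal up to a constant factor on polynomial-length streams, among algorithms that fail with probability at most $1/n$. Optimality holds when $k$ lies between a constant and $n$, and $\varepsilon^{-s/2}$ lies between a constant and $n^{0.9}$. On sufficiently large graphs, the exponent doubles from $s/2$ to $s$ if nodes keep separate states or if interactions are directed.

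## 1 INTRODUCTION

Messages, purchases, and edits form dynamic graphs whose histories grow without limit. Temporal graph neural networks learn from these histories, but recursive message passing makes them expensive. Li, Shen, Chen, and Yuan [11] proposed Zebra, which aggregates only the $k$ temporal neighbors with the largest T-PPR values and uses those values as weights. Their algorithm SANTA keeps one dictionary per node. When two nodes interact, it merges their dictionaries and truncates the results.

Unfortunately, the guarantees of SANTA do not provide a prescribed relative accuracy. Its additive bound depends on the largest possible top-$k$ threshold, and its multiplicative bound weakens as the current threshold falls [11, Theorems 7 and 8]. One can enlarge the dictionaries or improve the merging rule. Either way, each dictionary is stored separately, although all of them describe the same history.

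This leads to a natural question: *how much must a single scan remember to answer top-$k$ T-PPR queries, and can the nodes save memory by remembering it together?*

We answer this question through a symmetry of undirected streams. An interaction passes old influence to a partner, but it also reduces that influence at its previous holder. Spreading one interaction over many nodes is therefore as costly as collecting many interactions at one node. Consequently, only a small part of the history has weight above a level $\delta$, whether viewed from the present or from the potential answers. The rest is weak in both directions and can be summarized with error of order $\delta^2$. Taking $\delta\approx\sqrt\varepsilon$ halves the exponent.

Two challenges remain. **First**, the $k$-th largest value can be exponentially small in $k$, so all bounds must scale with it. We prove a power law that starts at rank $k$ on every stream. **Second**, many weak paths can add up to a significant value, so they cannot simply be discarded. We move their weight into small summaries and show that the error does not grow under repeated deletions.

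Our contributions are as follows (see Table 1).

- We prove forward and backward power laws for T-PPR on undirected streams, with one explicit exponent (Theorems 2 and 3).
- We present Quagga, which uses $O(nk\varepsilon^{-s/2})$ words (Theorem 7). A simpler variant answers exact queries with $O(n^2k)$ stored numbers in exact arithmetic (Theorem 8).
- We prove a lower bound for all single-scan algorithms that matches Quagga in the range stated in the abstract (Theorem 9).
- We show that the saving needs both shared memory and undirected interactions (Theorem 10). In particular, no change to SANTA's merging rule can achieve it.

**Table 1: Space for fixed $\alpha,\beta$. The lower bounds allow failure probability $1/3$ and assume $k_0\le k\le n$ and $\varepsilon\le\varepsilon_0$ for constants $k_0,\varepsilon_0$.**

| Setting | Upper bound (words) | Lower bound (bits) |
|---|---|---|
| Undirected, total | $O(nk\min\{\varepsilon^{-s/2},n\})$ | $\Omega(nk\min\{\varepsilon^{-s/2},n/\log n\})$ |
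| Directed, total | $O(nk\varepsilon^{-s})$ | $\Omega(nk\min\{\varepsilon^{-s},n/\log n\})$ |
| Undirected, separate states, per node | $O(k\varepsilon^{-s})$ | $\Omega(\min\{k\varepsilon^{-s},n\})$ |

Section 2 gives the background, and Section 3 derives the power laws. Section 4 presents Quagga, and Section 5 proves the lower bounds. Section 6 reviews related work, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Temporal Personalized PageRank

A dynamic graph is a stream of $m$ interactions $(i,j,t)$ on $n$ nodes, with distinct timestamps numbered $1,\dots,m$. Interactions are undirected unless stated otherwise, and self-loops are allowed.

**Temporal Node.** An interaction creates the temporal node $u=(i,t)$ and its *mate* $\bar u=(j,t)$. Let $u^-$ be the preceding temporal node of $i$, and let $d(u)$ count the interactions of $i$ up to and including time $t$.

**Temporal Random Walk.** At each step, a walk stops with probability $\alpha$. Otherwise it follows the $r$-th most recent earlier interaction of its current node with probability proportional to $\beta^r$. It is discarded if there is no such interaction. The T-PPR dictionary $\pi_u$ records the stopping probabilities of a walk that starts at $i$ just after $t$ and makes at least one move.

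The decomposition theorem [11, Theorem 4] states that

$$\pi_u=a_u\pi_{u^-}+b_u(\pi_{\bar u^-}+\alpha e_{\bar u}),\tag{1}$$

$$a_u=1-h_u,\qquad b_u=(1-\alpha)h_u,\qquad h_u=\frac{1-\beta}{1-\beta^{d(u)}}.$$

Here $e_z$ is a unit vector, $\bar u^-$ is the predecessor of $\bar u$, and missing predecessors contribute zero.

### 2.2 Top-k Queries

For a nonnegative vector $x$, let $\lambda_k(x)$ be its $k$-th largest entry, or zero if it has fewer than $k$ positive entries.

**Definition 1 ($(k,\varepsilon)$-Query).** *Let $0<\varepsilon\le1$, and let $\pi$ be the current dictionary of the queried node. A correct answer is a set $S\subseteq\operatorname{supp}\pi$ of size $\min\{k,|\operatorname{supp}\pi|\}$, with estimates $\tilde\pi$, such that*

$$|\tilde\pi(z)-\pi(z)|\le\varepsilon\pi(z)\quad\text{and}\quad\pi(y)\le(1+\varepsilon)\pi(z)\qquad\text{for all }z\in S,\ y\notin S.$$

A single-scan algorithm reads each interaction once and may be queried at any node at any time. A word has $O(\log(nmk/\varepsilon))$ bits.

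**The Exponent.** Put

$$p=\beta,\qquad q=(1-\alpha)(1-\beta),\qquad \rho=p+q<1,$$

and let $s\in(0,1)$ be the unique solution of $p^s+q^s=1$. For $\beta=0.5$ and $\alpha=0.1,\ 0.3,\ 0.5$, we have $s\approx0.93,\ 0.81,\ 0.69$. All hidden constants depend only on $\alpha$ and $\beta$.

## 3 FROM T-PPR TO POWER LAWS

In this section, we express T-PPR through paths in an acyclic graph (Section 3.1) and bound their weights in both directions (Section 3.2).

### 3.1 Preliminaries

**Definition 2 (History Graph).** *The vertices are the temporal nodes. Each $u$ has a stay arc to $u^-$ of weight $a_u$ and a hop arc to $\bar u^-$ of weight $b_u$, whenever those vertices exist. The weight of a path is the product of its arc weights. We write $w_u(z)$ for the total weight of the paths from $u$ to $z$, with $w_u(u)=1$.*

The definition and induction on Eq. 1 give

$$w_u=e_u+a_uw_{u^-}+b_uw_{\bar u^-},\qquad \pi_u(\bar z)=\alpha b_z\,w_u(z).\tag{2}$$

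The arc weights satisfy

$$a_u\le p,\qquad q\le b_u\le\min\{1-\alpha,\ q+\beta^{d(u)}\},\qquad a_u+b_u\le\rho,\qquad a_u^s+b_u^s\le1.\tag{3}$$

The first three statements follow from $1-\beta\le h_u\le1$ and $b_u-q=b_u\beta^{d(u)}$. For the last, the concave function $(1-h)^s+((1-\alpha)h)^s$ equals 1 at $h=0$ and at $h=1-\beta$, so it is at most 1 on $[1-\beta,1]$. Since the graph is acyclic and outgoing weights sum to at most $\rho$, we also have $w_u(z)\le1$ and $\|w_u\|_1\le1/(1-\rho)$.

**Lemma 1.** *Consider a finite acyclic graph with positive arc weights. Suppose that at each vertex the outgoing weights sum to at most $\rho$, and their $s$-th powers sum to at most 1. Let $g\ge0$ be a function on the vertices. The value of a path is its weight times $g$ at its first vertex, and $y(u)$ is the total value of the paths ending at $u$. Then, for every $x>0$,*

$$\sum_u\min\{y(u),x\}\le C_0\,x^{1-s}\sum_v g(v)^s,\qquad C_0=\frac1{1-\rho^s}+\frac1{1-\rho}.$$

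**Proof.** The function $\min\{\cdot,x\}$ is subadditive. It therefore suffices to fix a start $v$, write $g=g(v)$, and sum $\min\{\text{value},x\}$ over the paths from $v$. If no path in a family is a prefix of another, then the $s$-th powers of their weights sum to at most 1. This is Kraft's inequality, and it follows by induction on the path length.

For $j\ge0$, the paths with value in $[x\rho^{-j},x\rho^{-j-1})$ form such a family, because every arc has weight at most $\rho$. There are thus at most $(g/x)^s\rho^{js}$ of them. Summing over $j$, the paths of value at least $x$ contribute at most $x^{1-s}g^s/(1-\rho^s)$.

The prefix-minimal paths of value below $x$ also form such a family, so their total value is at most $x^{1-s}g^s$. Every path of value below $x$ extends one of them. Including all extensions multiplies the total by at most $1/(1-\rho)$. □

### 3.2 Influence Analysis

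Let $C=1+2C_0$.

**Theorem 2 (Forward Power Law).** *Let $u$ be a temporal node, $\lambda=\lambda_k(w_u)$, and $0<\theta\le1$. Then*

$$\sum_z\min\{w_u(z),\theta\lambda\}\le Ck\theta^{1-s}\lambda,$$

*and at most $Ck\theta^{-s}$ entries of $w_u$ exceed $\theta\lambda$.*

**Proof.** Both claims are immediate if $\lambda=0$. Otherwise the second follows from the first. Let $U=\{z:w_u(z)>\lambda\}$, so $|U|<k$. These entries contribute at most $k\theta\lambda\le k\theta^{1-s}\lambda$.

For $v\notin U$, let $g(v)$ be the weight of the paths from $u$ to $v$ that are trivial or whose last arc leaves $U$. Then $g(v)\le w_u(v)\le\lambda$, and $g$ is positive on at most $2|U|+1\le2k$ vertices. Splitting paths after their last visit to $U$ gives $w_u(z)\le\sum_vg(v)w_v(z)$ for $z\notin U$. By Lemma 1, these entries contribute at most $C_0(\theta\lambda)^{1-s}\cdot2k\lambda^s$. □

For a set $Z$, write $w_u(Z)=\sum_{z\in Z}w_u(z)$.

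**Theorem 3 (Backward Power Law).** *On an undirected stream, for every set $Z$ of temporal nodes and every $\delta>0$, at most $O((|Z|+n)\delta^{-s})$ temporal nodes $u$ satisfy $w_u(Z)\ge\delta$.*

**Proof.** Put $g(u)=\mathbf 1[u\in Z]+\beta^{d(u)}/(1-\rho)$. Eqs. 2 and 3 give

$$w_u(Z)\le g(u)+p\,w_{u^-}(Z)+q\,w_{\bar u^-}(Z).\tag{4}$$

Give every stay arc weight $p$ and every hop arc weight $q$, and reverse all arcs. Before the reversal, a temporal node $(i,t)$ is the head of at most one arc of each kind, both created by the next interaction of $i$. Hence the reversed graph satisfies the hypotheses of Lemma 1. By Eq. 4 and induction on time, $w_u(Z)\le y(u)$ for the function $y$ of that lemma.

Each value of $d(u)$ occurs at most once per node, so

$$\sum_ug(u)^s\le|Z|+n(1-\rho)^{-s}\sum_{d\ge1}\beta^{ds}=O(|Z|+n).$$

Apply Lemma 1 with $x=\delta$ and divide by $\delta$. □

**Discussion.** Theorem 3 counts temporal nodes over the entire history, yet its bound does not involve $m$. It is the only step of the upper bound that needs undirected interactions.

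## 4 THE QUAGGA FRAMEWORK

### 4.1 Summaries

We use the Misra–Gries summary [14] with the merging rule of Agarwal et al. [1]. For $y\ge0$, define entrywise

$$\mathsf{Shrink}_L(y)=y-\min\{y,\lambda_{L+1}(y)\}.$$

Call a vector $E\ge0$ *$L$-flat* if $(L+1)\|E\|_\infty\le\|E\|_1$. An *$L$-summary* of $x$ is a vector $R\ge0$ with at most $L$ positive entries such that $x-R$ is $L$-flat. Parts (a) and (b) below are standard. Part (c) combines the tail argument of Berinde et al. [4] with Theorem 2.

**Lemma 4.** *Let $R,R'$ be $L$-summaries of $x,x'$.*

*(a) For scalars $a,b\ge0$ and a vector $y\ge0$, $\mathsf{Shrink}_L(y+aR+bR')$ is an $L$-summary of $y+ax+bx'$.*

*(b) $\|x-R\|_\infty\le\|x\|_1/(L+1)$.*

*(c) If $x\le w_u$, $0<\theta\le1$, and $L\ge Ck\theta^{-s}$, then $\|x-R\|_\infty\le\theta\lambda_k(w_u)$.*

**Proof.** The vector removed by $\mathsf{Shrink}_L$ is zero or attains its maximum at least $L+1$ times, so it is flat. Nonnegative combinations of flat vectors are flat. This proves (a), and (b) is immediate.

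For (c), suppose $D=\|x-R\|_\infty>\theta\lambda_k(w_u)$. Flatness gives $L+1\le\sum_z\min\{w_u(z)/D,1\}$. This sum is less than $k$ if $\lambda_k(w_u)=0$. Otherwise it is at most $Ck\theta^{-s}$ by Theorem 2. Both cases contradict the choice of $L$. □

### 4.2 Framework Overview

Set

$$\eta=\frac{1-\beta}{16},\qquad\delta=\eta\sqrt\varepsilon,\qquad k'=\lceil Ck\eta^{-s}\rceil,\qquad K=\lceil Ck\delta^{-s}\rceil.$$

Thus $k'=O(k)$ and $K=O(k\varepsilon^{-s/2})$. Let $u_i$ be the latest temporal node of $i$, and abbreviate $w_i=w_{u_i}$. All vectors of a node without interactions are zero.

**Data Structure.** Quagga stores one shared set $H$ of temporal nodes, called the *skeleton*. It records their weights $a_u,b_u$, the names of their mates, and the arcs between them. We write $w^H$ for path weights within $H$. Each node also has three dictionaries.

- $A_i$ is a $k'$-summary of $w_i$. The members of $Z=\bigcup_i\operatorname{supp}A_i$ are the *candidates*.
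- $F_i$ is a $K$-summary of $w_i$. Its keys are protected from deletion.
- $R_i$ has at most $K$ entries. It summarizes the paths to candidates that deletions have broken.

**Algorithm 1: Single-scan maintenance in Quagga**

```
Update(i, j, t)
1  for each distinct endpoint i, with partner j, using the old dictionaries:
2      u ← (i, t);  add u to H
3      A_i ← Shrink_k'(e_u + a_u A_i + b_u A_j)
4      F_i ← Shrink_K (e_u + a_u F_i + b_u F_j)
5      R_i ← Shrink_K (a_u R_i + b_u R_j)
6  after every nK interactions, call Compact

Compact
7  compute w^H_u(Z) for all u in H, from oldest to newest
8  H' ← {all u_i} ∪ {keys of all F_i} ∪ {u in H : w^H_u(Z) ≥ δ}
9  for all i, compute a K-summary D_i of Δ_i = (w^H_i − w^H'_i) restricted to Z
10 for all i, R_i ← Shrink_K(R_i + D_i)
11 H ← H'
```

**Computing Line 9.** For $u\in H$, let $x_u=w_u^H|_Z$, and let $\Delta_u$ be the part of $x_u$ contributed by paths that meet $H\setminus H'$. Omitting predecessors outside $H$, we have

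$$x_u=e_u|_Z+a_ux_{u^-}+b_ux_{\bar u^-},\qquad
\Delta_u=\begin{cases}x_u&u\notin H',\\ a_u\Delta_{u^-}+b_u\Delta_{\bar u^-}&u\in H'.\end{cases}$$

Scan $H$ chronologically, process mates together, and apply $\mathsf{Shrink}_K$ after each combination. By Lemma 4(a), this yields $K$-summaries of all these vectors, including $\Delta_i=\Delta_{u_i}$. Among the scanned temporal nodes of a given node, only the latest can be needed again. The scan therefore holds $O(n)$ summaries and takes $O(K|H|)$ time.

**Answering a Query.** Given a node $i$, put

$$\theta=\Big(\frac{\eta\varepsilon}{Ck}\Big)^{1/(1-s)}.$$

Run forward push [2] in $H$, starting with weight 1 at $u_i$ and visiting the reached vertices from newest to oldest. Let $f(u)$ be the weight received by $u$. Expand $u$, by passing this weight along its arcs, only if $f(u)>\theta\lambda_k(A_i)$. Then compute

$$\tilde\pi(\bar z)=\alpha b_z\big(f(z)+R_i(z)\big)\qquad(z\in\operatorname{supp}A_i).$$

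Return the $k$ largest positive estimates, or all of them if there are fewer.

### 4.3 Theoretical Guarantees

By Eq. 2 and Lemma 4(a), $A_i$ and $F_i$ are always summaries of $w_i$. An update adds only the newly created temporal nodes to $Z$ or to $\bigcup_i\operatorname{supp}F_i$. Compaction retains both sets, since $w_z^H(Z)\ge1$ for $z\in Z$. Hence $H$ always contains both sets and every $u_i$.

**Lemma 5.** *At all times, $R_i$ is a $K$-summary of a vector $X_i\ge0$ that satisfies*

$$X_i(z)=w_i(z)-w_i^H(z)\quad(z\in Z),\qquad\|X_i\|_1\le\delta\sum_{u\notin H}w_i(u).\tag{5}$$

**Proof.** Initially $X_i=0$. At an update, set $X_i\leftarrow a_uX_i+b_uX_j$. The new temporal nodes and their predecessors lie in $H$. Therefore both $w_i-w_i^H$ and $\sum_{v\notin H}w_i(v)$ obey this same linear rule. Every candidate after the update either was a candidate before it or is newly created. In the latter case both sides of the identity are zero. So Eq. 5 is preserved.

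At a compaction, set $X_i\leftarrow X_i+\Delta_i$, which preserves the identity. Each path counted by $\Delta_i$ visits some $u\in H\setminus H'$ and continues within $H$ to $Z$. By line 8,

$$\|\Delta_i\|_1\le\sum_{u\in H\setminus H'}w_i(u)\,w_u^H(Z)\le\delta\sum_{u\in H\setminus H'}w_i(u).$$

This preserves the inequality. In both cases, $R_i$ remains a summary by Lemma 4(a). □

**Theorem 6 (Squared Error Bound).** *At all times, for every node $i$ and every candidate $z$,*

$$0\le w_i(z)-w_i^H(z)-R_i(z)\le\delta^2\lambda_k(w_i).$$

**Proof.** Let $\lambda=\lambda_k(w_i)$. A temporal node $u\notin H$ is absent from $F_i$, so $w_i(u)\le\delta\lambda$ by Lemma 4(c). Theorem 2 then gives $\sum_{u\notin H}w_i(u)\le Ck\delta^{1-s}\lambda$. By Lemma 5 and Lemma 4(b),

$$0\le X_i(z)-R_i(z)\le\frac{Ck\delta^{2-s}\lambda}{K+1}\le\delta^2\lambda.\qquad\square$$

**Implication of Theorem 6.** The dictionaries $F_i$ and $R_i$ have the same size, but their error bounds are $\delta\lambda$ and $\delta^2\lambda$. The second bound holds regardless of how many compactions have occurred.

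**Theorem 7 (Upper Bound).** *On every undirected stream, Quagga answers every $(k,\varepsilon)$-query correctly. It uses $O(nk\varepsilon^{-s/2})$ words and $O(k\varepsilon^{-s/2})$ amortized time per interaction. A query takes $O(P\log(2P))$ time, where $P=k(k/\varepsilon)^{s/(1-s)}$.*

**Proof.** *Space and update time.* Since $w^H\le w$ and $|Z|\le nk'$, Theorem 3 gives

$$|H'|\le n+nK+O\big((nk'+n)\delta^{-s}\big)=O(nK).$$

At most $2nK$ vertices are added between compactions, so the total space is $O(nK)$. Store dictionaries as lists sorted by key, with pointers into $H$ for the keys of $A_i$ and $F_i$. With linear-time selection, an update takes $O(K)$ time. A compaction takes $O(nK^2)$ time and occurs once per $nK$ interactions.

*Forward push.* Let $\lambda=\lambda_k(w_i)$. Lemma 4(c) gives $\lambda/2\le\lambda_k(A_i)\le\lambda$. Every expanded vertex thus has $w_i(u)>\theta\lambda/2$, and Theorem 2 allows only $O(k\theta^{-s})=O(P)$ of them. A heap gives the stated time, as $K=O(P)$. The working space is $O(|H|)$.

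Split each path missed by the push at its first unexpanded vertex. Since $w_u(z)\le1$, Theorem 2 gives

$$0\le w_i^H(z)-f(z)\le\sum_{u\text{ unexpanded}}f(u)\le\sum_u\min\{w_i(u),\theta\lambda\}\le\eta\varepsilon\lambda.\tag{6}$$

*Correctness.* Let $\pi=\pi_{u_i}$ and $\Lambda=\lambda_k(\pi)$. Eqs. 2 and 3 give $\Lambda\ge\alpha q\lambda$, and hence $\alpha b_z\eta\lambda\le\Lambda/16$ for every $z$. A key absent from $A_i$ has weight at most $\eta\lambda$. For the other keys, Theorem 6 and Eq. 6 bound the error in the weight by $2\eta\varepsilon\lambda$. Leaving room for rounding, we obtain

$$\begin{aligned}(1-\tfrac\varepsilon8)\pi(y)-\tfrac\varepsilon8\Lambda\le\tilde\pi(y)&\le\pi(y)&&\text{if $y$ is estimated},\\ \pi(y)&\le\Lambda/2&&\text{otherwise}.\end{aligned}\tag{7}$$

If $\Lambda=0$, the whole support is returned with the required accuracy. Otherwise the true top $k$ all receive estimates of at least $3\Lambda/4$. Every returned $z$ thus has $\pi(z)\ge3\Lambda/4$, and its error is at most $(\varepsilon/8+\varepsilon/6)\pi(z)$. An omitted $y$ either has $\pi(y)\le\Lambda/2<\pi(z)$, or satisfies

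$$(1-\varepsilon/8)\pi(y)\le\tilde\pi(z)+\varepsilon\Lambda/8\le(1+\varepsilon/6)\pi(z).$$

In both cases $\pi(y)\le(1+\varepsilon)\pi(z)$.

*Finite precision.* Use floating-point numbers, and round the arc weights and all results downward. Lowering an entry of a summary leaves its flat difference unchanged if we lower the summarized vector by the same amount. Chains of dependent operations have length polynomial in $m$. Hence, with $O(\log(nmk/\varepsilon))$-bit numbers, each dictionary meant to summarize $x$ is an exact summary of a vector between $(1-\varepsilon/16)x$ and $x$.

Lemma 4(b) and (c) apply to that vector. Keys absent from $A_i$ and $F_i$ now have weights at most $2\eta\lambda$ and $2\delta\lambda$, respectively, and deleted vertices have $w_u^H(Z)\le2\delta$. The additive error in Theorem 6 becomes at most $4\delta^2\lambda\le\eta\varepsilon\lambda$. Rounding in the push amounts to slightly reducing arc weights. The remaining losses are multiplicative and total at most $\varepsilon/8$. Thus Eq. 7 and the resource bounds still hold. □

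For very small $\varepsilon$, it is cheaper to store every candidate's weight at every node.

**Theorem 8 (Exact Queries).** *In exact arithmetic, exact top-$k$ queries can be answered in a single scan with $O(n^2k)$ stored numbers and $O(nk)$ operations per interaction. With rounding, the same algorithm answers $(k,\varepsilon)$-queries in $O(n^2k)$ words.*

**Proof.** Maintain the dictionaries $A_i$ and the table of $w_i(z)$ for all nodes $i$ and candidates $z$. It has at most $nk'$ columns, each labeled with $\bar z$ and $b_z$. By Eq. 2, an interaction changes at most two rows and creates at most two columns. A column that leaves $Z$ never returns, so it is discarded. If $z\notin\operatorname{supp}A_i$, then $\pi(\bar z)\le\Lambda/16$, as shown above. The table therefore determines the exact answer. With downward rounding, its estimates satisfy Eq. 7. □

## 5 LOWER BOUNDS

In this section, we show that the square root is the largest possible saving, and that it needs both of our assumptions.

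**Key Intuition.** Spreading a temporal node over $M$ receivers reduces its value by a factor of order $M^{1/s}$. Collecting $M$ times more entries than a query returns costs the same factor again. A query with accuracy $\varepsilon\approx M^{-2/s}$ can still reveal which receivers were chosen.

### 5.1 Gadgets

We designate certain temporal nodes as *markers*. The *load* of a node is its T-PPR dictionary restricted to the markers. Our streams use three operations, with the following ideal effects.

- **Reset** sets the load of a node to zero.
- **Mix** is one interaction. It replaces loads $x,y$ by $px+qy$ and $py+qx$.
- **Mark** resets a node $i$ and a reserved node $o'$, and lets them interact at some time $t$. Then $(o',t)$ becomes a marker, with load $\alpha q$ at $i$.

Every node is reset before its first use. A reset consists of $T$ interactions with another reserved node $o$. By Eq. 3, it leaves load at most $\rho^T$ on each marker. It also brings all later arc weights of the node within $\beta^T\le\rho^T$ of $p$ and $q$. Loads lie in $[0,1]$ and $a_u+b_u\le1$, so after $J$ operations the actual and ideal loads differ by at most $3J\rho^T$ per entry.

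**Balanced Trees.** We use Tunstall's construction [17]. Start with a leaf of weight 1. Repeatedly give a heaviest leaf two children, multiplying its weight by $p$ and $q$, until there are $M$ leaves. The $s$-th powers of the leaf weights sum to 1, and any two leaf weights are within a factor $1/\min\{p,q\}$. Every leaf therefore has weight $\Theta(M^{-1/s})$, and the height is $O(\log 2M)$.

**Scatter.** Start with a loaded node at the root and traverse the tree depth first. At each internal vertex, mix the current node with a reset node. This produces $M$ nodes, one at a time, each carrying the original load times a leaf weight.

**Gather.** Receive $M$ nodes, one at a time, and assign them to the leaves from left to right. When both children of a vertex are ready, mix them, keep the $p$-child, and release the other. Finally, mix the root with a reset output node chosen in advance. The output load is a fixed combination of the input loads, with coefficients $\Theta(M^{-1/s})$.

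Each gadget holds $O(\log 2M)$ scratch nodes at a time. Released nodes can be reset and reused.

### 5.2 Optimality of Quagga

**Theorem 9 (Lower Bound).** *There are constants $k_0$ and $\varepsilon_0>0$ such that the following holds for $k_0\le k\le n$ and $\varepsilon\le\varepsilon_0$. Consider a randomized single-scan algorithm for $(k,\varepsilon)$-queries on undirected streams of length at most $n^4$.*

*(a) If each query fails with probability at most $1/3$, the algorithm needs $\Omega(nk\min\{\varepsilon^{-s/2},n/\log n\})$ bits.*

*(b) If each query fails with probability at most $1/n$ and $\varepsilon^{-s/2}\le n^{0.9}$, it needs $\Omega(nk\varepsilon^{-s/2}\log n)$ bits.*

**Proof.** Let $c>0$ be a sufficiently small constant and $\kappa=\lfloor ck\rfloor$. Consider integers $M\ge1$ and $Q\ge2$ with

$$M\le c\,\varepsilon^{-s/2},\qquad MQ\le c\,n/\log n.\tag{8}$$

We may assume $\varepsilon\ge n^{-2/s}$, since a correct answer stays correct when $\varepsilon$ increases.

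*Encoding.* A block encodes a permutation $\sigma_{g,\ell}$ of $[Q]$ for every $g\in[\kappa M]$ and $\ell\in[M]$. It has $MQ$ *collectors*, each the output of a gather with $\kappa M$ leaves. It also has $MQ$ *probes*, each the output of a gather with $\kappa$ leaves. Both families are indexed by $[M]\times[Q]$.

For each $(g,r)\in[\kappa M]\times[Q]$, in lexicographic order, do the following.

1. Create a marker $z_{g,r}$, and mix its holder with a reset node to obtain two copies.
2. Give one copy to the gather of probe $(\lceil g/\kappa\rceil,r)$.
3. Scatter the other into $M$ copies. Give the $\ell$-th to the gather of collector $(\ell,\sigma_{g,\ell}(r))$.

Each collector receives exactly one input for each $g$. The number of operations triggered by that input depends only on $g$. Thus the names of the markers and output nodes do not depend on the permutations.

A block needs $O(MQ\log n)\le n/4$ scratch nodes and leaves $2MQ$ output nodes. Run $\lfloor n/(4MQ)\rfloor$ blocks with independent uniform permutations, reusing the scratch nodes. This encodes $\Theta(n\kappa M/Q)$ permutations in $O(n^3)$ operations.

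*Decoding.* To test whether $\sigma_{g,\ell}(r)=r'$, append an interaction between the probe of $z=z_{g,r}$ and collector $(\ell,r')$. Then query the probe. The ideal value of $z$ is $v_1$ if the equality holds and $v_0$ otherwise. Both numbers are known in advance, and

$$v_0=\Theta(\kappa^{-1/s}),\qquad v_1-v_0=\Theta\big(M^{-1/s}(\kappa M)^{-1/s}\big)=\Theta(M^{-2/s})\,v_0.\tag{9}$$

For small $c$, Eq. 8 gives $v_1\ge(1+10\varepsilon)v_0$. Choose $T=O(\log n)$ so that actual values are within $\varepsilon v_0$ of ideal ones. The stream then has length $O(n^3\log n)\le n^4$.

A correct answer must contain $z$. Otherwise, Definition 1 would give $k$ temporal nodes with T-PPR value at least $v_0/4$. By Eq. 2 and Lemma 1, there are at most $C_0(v_0/4)^{-s}=O(\kappa)$ of these, which is less than $k$ for small $c$.

The estimate of $z$ is at least $(1-\varepsilon)(1+9\varepsilon)v_0$ if the equality holds, and at most $(1+\varepsilon)^2v_0$ otherwise. For $\varepsilon\le1/2$, these ranges are disjoint. Every test can be run from a separate copy of the memory left by the encoding.

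*Counting bits.* Condition all entropies on the algorithm's random string. The memory size is at least the input entropy minus the sum of the entropies of the input symbols given the memory. By Fano's inequality [5], a $Q$-ary symbol decoded with error at most $\gamma\le1/2$ has conditional entropy at most $H_2(\gamma)+\gamma\log_2(Q-1)$, where $H_2$ is the binary entropy.

For (a), take $Q=2$ and the largest $M$ allowed by Eq. 8. Each permutation is one bit and is recovered by one test. It contributes at least $1-H_2(1/3)>0$ bits, for a total of $\Omega(n\kappa M)$.

For (b), take $Q=\lfloor n^{0.05}\rfloor$ and $M=\lfloor c\varepsilon^{-s/2}\rfloor$. Each value $\sigma_{g,\ell}(r)$ is recovered by $Q$ tests with error at most $Q/n\le1/4$. Each permutation contributes at least

$$\log_2Q!-Q\big(1+\tfrac14\log_2Q\big)=\Omega(Q\log Q)$$

bits, for a total of $\Omega(n\kappa M\log n)$. Taking $k_0$ large and $\varepsilon_0$ small makes all these choices valid. □

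**Implication of Theorem 9.** In the range of part (b), a word has $O(\log n)$ bits. The space complexity of the problem is therefore $\Theta(nk\varepsilon^{-s/2}\log n)$ bits, and a deterministic algorithm attains it.

### 5.3 Necessity of Sharing and Symmetry

In a *directed* stream, the interaction $(i,j,t)$ applies Eq. 1 to $i$ only. We say that $i$ *reads* $j$. An algorithm is *node-local* if it keeps one state per node, updates the endpoints using only their states and the interaction, and answers a query from the queried node's state. Shared randomness is allowed. SANTA is node-local for every dictionary size.

**Theorem 10.** *For suitable constants, let $k_0\le k\le n$ and $\varepsilon\le\varepsilon_0$, and allow each $(k,\varepsilon)$-query to fail with probability $1/3$.*

*(a) On directed streams, every single-scan algorithm needs $\Omega(nk\min\{\varepsilon^{-s},n/\log n\})$ bits.*

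*(b) On undirected streams, a node-local algorithm with at most $B$ bits per node needs $B=\Omega(\min\{k\varepsilon^{-s},n\})$.*

**Proof.** For (a), a node is reset by reading $o$ repeatedly. In marking, gathering, and testing, the node that is kept reads the other. Replace scattering by letting reset nodes read the marker's holder, whose load does not change. Every copy then has constant load, so the gap in Eq. 9 becomes $\Theta(M^{-1/s})v_0$. The history graph has one vertex per interaction and the same outgoing weights, so Lemma 1 still applies. The proof of Theorem 9(a) now works with $M\le c\varepsilon^{-s}$.

For (b), take $M=\lfloor c'\min\{\varepsilon^{-s},n/\kappa\}\rfloor$ for a small constant $c'$, with $\kappa=\lfloor ck\rfloor$ and $c\le c'$. Create $\kappa M$ markers with two copies each, and prepare $\kappa M$ reset nodes. Gather the first copies into $M$ probes of $\kappa$ markers each. This uses $O(\kappa M)\le n/2$ nodes and does not depend on the input.

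Now encode $\kappa M$ uniform bits in one collector. Its $g$-th input is the second copy of marker $g$ if bit $g$ is 1, and a reset node otherwise. The test from Theorem 9 has gap $\Theta(M^{-1/s})v_0$, so it recovers any chosen bit. It uses only the collector's state and the state of a probe, which does not depend on the input. Fano's inequality gives $B=\Omega(\kappa M)$. □

**Implication of Theorem 10.** The exponent $s$ is correct in both settings. One summary of $w_i$ with $\lceil Ck(\eta\varepsilon)^{-s}\rceil$ entries satisfies Eq. 7 by Lemma 4(c). This method is node-local. It also works on directed streams, because Theorem 2 uses only outgoing arcs.

## 6 RELATED WORK

**Temporal PageRank.** T-PPR, its decomposition theorem, and the single-scan top-$k$ problem are due to Li et al. [11]. Other temporal variants use different walks, including temporal PageRank [15], time-constrained PPR [12], and PPR on time-decayed graphs [6]. We know of no published tight space bound for top-$k$ T-PPR.

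**Personalized PageRank.** Fogaras et al. [7] and Sarlós et al. [16] prove space bounds for static PPR databases, with lower bounds that also encode data in PPR values. Jeh and Widom [9] share information between PPR vectors through a skeleton of hubs. Bidirectional estimators [13] obtain square-root savings in query time by working from both ends of a walk. Our skeleton draws on both ideas, but it must be chosen online, before the targets are known, and deleted vertices can never be inspected again. Bahmani et al. [3] analyze top-$k$ search under an assumed power law, and Gleich et al. [8] prove localization under conditions on the degrees. Theorems 2 and 3 need neither assumption.

**Streaming Summaries.** Our dictionaries use established tools [1, 4, 14]. The new step is to apply them only to paths that are weak in both directions. The closest result in spirit is due to Jin [10], who also uses Misra–Gries summaries. Jin shows that simulating a $t$-step walk on a streamed static graph takes roughly $n\sqrt t$ space for undirected graphs and $nt$ for directed ones. That saving concerns walk length on the final graph. Ours concerns accuracy for walks that depend on the order of the stream.

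## 7 CONCLUSION

Separate dictionaries are not the most compact way to answer top-$k$ T-PPR queries on undirected streams. A shared skeleton reduces the dependence on accuracy from $\varepsilon^{-s}$ to $\varepsilon^{-s/2}$, and no single-scan algorithm does better in the range of Theorem 9(b). These are asymptotic results for fixed $\alpha$ and $\beta$, and we have not evaluated Quagga experimentally. Its queries are slower than dictionary lookups, especially when $s$ is close to 1. Whether optimal space is compatible with $O(k\varepsilon^{-s/2})$ query time remains open.
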